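\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the $\mathbb{L}^r$-approximation theorem for Convex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lemaire, Pagès and Yeo bound the $\mathbb{L}^r(\mu)$-distance from a convex function with $\alpha$-Hölder gradient to the maxima of $n$ affine functions. Their proof calls on four theorems of optimal quantization. We give a short proof that uses none of them. It applies one packing argument to balls of doubling radii and takes the union of the resulting hyperplanes. This also improves the rate from $n^{-(1+\alpha)/d}$ to $n^{-2/d}$, for every $r>0$ and with a constant independent of the dimension. One tiling then gives the asymptotic constant. Three secondary clauses of the original statement are false as printed. We give a counterexample and prove them in corrected form.
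\end{abstract}

\section*{Introduction}
The \emph{Convex Networks} of Lemaire, Pagès and Yeo \cite{LPY} output the maximum of $n$ affine functions, or its \emph{LogSumExp} regularization, and were designed to price options with convex payoffs. The main theoretical result on them, \cite[Theorem 1.3]{LPY}, bounds their approximation error in $\mathbb{L}^r(\mu)$ for an input distribution $\mu$ whose support may be unbounded. Two lines of earlier work bear on it.

\emph{Optimal quantization} is the route taken in \cite{LPY}. After a short comparison with the quantization error, the proof quotes four results: Pierce's lemma and a radial version of Zador's theorem \cite{GL,LP}, the distortion mismatch theorem \cite[Theorem 4.3]{PS}, and Zador's theorem for Bregman divergences \cite{LB}. The difficulty lies in these results. A rigorous proof of the last one, for positive definite Hessians and again through Pierce's lemma, is given by Boutoille and Pagès \cite{BP}.

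\emph{Polytopal approximation} deals with compact domains. The bound of Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI} was adapted to Lipschitz convex functions by Balázs, György and Szepesvári \cite{BGS}, who cover the range of Minty's map $x\mapsto x+t\nabla f(x)$ \cite{Mi}. In \cite{LPY} it serves only for the uniform error on a cube. Baêta \cite{Ba}, following Gruber, deduces the exact asymptotics of approximation from below from Zador's theorem, for a positive definite Hessian and a continuous positive weight.

We observe that the compact argument is enough on the whole space. The ball of radius $2^k$ receives a geometrically decreasing share of the $n$ hyperplanes. Tangent hyperplanes lie below the function everywhere, so those chosen for different balls can simply be pooled. The outcome is one pointwise inequality, \eqref{pointwise} below. Integrating it replaces Pierce's lemma and the mismatch theorem, and another choice of shares settles the radial case. For the asymptotic constant, the same inequality reduces the problem to finitely many compact sets on which the density and the Hessian can be replaced by constants. No optimal or random quantizer is needed.

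The ingredients are classical. Proposition \ref{ball} is the argument of \cite{BGS}, reproved with a real-valued budget. Dyadic splitting is a standard device for Pierce-type estimates (see e.g. \cite{DSS}). Repeating a pattern on small tiles, with a few points reserved for the tails, is the scheme of the upper half of Zador's theorem \cite{GL}. Our contribution is the short proof obtained by combining them, together with the improved rate.

Section \ref{s1} recalls the networks and constructs the hyperplanes. Section \ref{s2} proves both approximation theorems of \cite{LPY} and compares the statements clause by clause. Appendix \ref{app} shows that the corrections we make are needed.

\vspace{0.4cm}
\noindent\textbf{\textsl{Notations}.}
$\bullet$ $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $\mathcal{B}(a,R)$ is a closed ball, and $\lambda_d$ is the Lebesgue measure.

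\noindent$\bullet$ For symmetric matrices, $A\prec B$ means that $B-A$ is positive definite.

\noindent$\bullet$ $[\nabla f]_\alpha:=\sup_{x\ne y}|\nabla f(x)-\nabla f(y)|/|x-y|^\alpha$. If this is zero, or is finite for some $\alpha>1$, then $f$ is affine and is represented exactly. We leave that case aside.

\noindent$\bullet$ For $X\sim\mu$ and $p>0$, $\sigma_p(\mu):=\inf_a\|X-a\|_p$ and $e_{p,n}(\mu):=\inf_{x_1,\dots,x_n}\big\|\min_i|X-x_i|\big\|_p$.

\section{Convex Networks and tangent hyperplanes}\label{s1}

\subsection{Architecture and errors}
Given affine functions $\ell_1,\dots,\ell_n$ on $\R^d$ and $\lambda>0$, the two networks are
\[
f_n^{\max}=\max_{i}\ell_i,\qquad f_n^\lambda=\frac1\lambda\log\sum_{i}e^{\lambda\ell_i}.
\]
For $g_n$ of either type, $\E_K(f,g_n)$ and $\E_{r,\mu}(f,g_n)$ denote the infima, over the $\ell_i$, of $\sup_K|f-g_n|$ and of $\|f-g_n\|_{\mathbb{L}^r(\mu)}$. Since $0\le f_n^\lambda-f_n^{\max}\le\log(n)/\lambda$, we have, with $\bar r=\min(r,1)$,
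\begin{equation}\label{lse}
\E_{r,\mu}(f,f_n^\lambda)^{\bar r}\le\E_{r,\mu}(f,f_n^{\max})^{\bar r}+\big(\log(n)/\lambda\big)^{\bar r}.
\end{equation}

Let $f$ be convex and differentiable. For a finite set $\Gamma$, put
\[
D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad D(x,\Gamma):=\min_{y\in\Gamma}D(x,y).
\]
If $\Gamma$ has at most $n$ points, then $D(\cdot,\Gamma)=f-f_n^{\max}$ for the network made of the tangent hyperplanes at these points. Enlarging $\Gamma$ can only decrease this error. By convexity,
\begin{equation}\label{mono}
0\le D(x,y)\le D(x,y)+D(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle.
\end{equation}

\subsection{Choice of the hyperplanes}

\begin{Proposition}[Hyperplanes for a bounded set]\label{ball}
Let $f$ be convex and differentiable on a convex set $K$. Let $a\in K$ and $R,M>0$ be such that $|x-a|\le R$ and $|\nabla f(x)-\nabla f(a)|\le M$ on $K$. For every real $t>0$, there is a set $\Gamma\subset K$, made of $a$ and fewer than $t$ other points, such that
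\[
D(x,\Gamma)\le 9RM\,t^{-2/d},\qquad x\in K.
\]
\end{Proposition}

\begin{proof}
Let $T(x)=(x-a)/R+(\nabla f(x)-\nabla f(a))/M$, so that $T(a)=0$ and $|T|\le2$ on $K$. By \eqref{mono} and $4\langle u,v\rangle\le|u+v|^2$,
\[
D(x,y)\le\tfrac14RM\,|T(x)-T(y)|^2.
\]
Put $\varepsilon=6t^{-1/d}$. Starting from $\Gamma=\{a\}$, add points of $K$ for as long as the images under $T$ can be kept more than $\varepsilon$ apart. If $\varepsilon\ge2$, no point is added. If $\varepsilon<2$, the balls of radius $\varepsilon/2$ around the images are disjoint and lie in $\mathcal{B}(0,3)$, so $\Gamma$ has at most $(6/\varepsilon)^d=t$ points, $a$ included. At the end, every $T(x)$ is within $\varepsilon$ of $T(\Gamma)$, whence $D(x,\Gamma)\le RM\varepsilon^2/4$.
\end{proof}

The budget $t$ may be less than $1$, in which case nothing is spent beyond $a$. So infinitely many balls can share $n$ points.

\begin{Proposition}[Hyperplanes for $\R^d$]\label{union}
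Let $f:\R^d\to\R$ be convex and differentiable with $L:=[\nabla f]_\alpha<\infty$. Let $a\in\R^d$ and $\sigma>0$, and let $(w_k)_{k\ge0}$ be positive with $\sum_kw_k\le1$. For every $n\ge1$, there is a set $\Gamma_n$ of at most $n$ points such that
\[
D(x,\Gamma_n)\le9L\,(2^k\sigma)^{1+\alpha}(nw_k)^{-2/d},\qquad k\ge0,\quad x\in\mathcal{B}(a,2^k\sigma).
\]
\end{Proposition}

\begin{proof}
Apply Proposition \ref{ball} to each ball, with $R=2^k\sigma$, $M=LR^\alpha$ and $t=nw_k$. The union of the sets obtained consists of $a$ and fewer than $\sum_knw_k\le n$ other points.
\end{proof}

\section{Approximation of convex functions}\label{s2}
We first record the compact result, \cite[Theorem 1.2]{LPY}.

\begin{theorem}[Uniform error on a cube]\label{thmK}
Let $f$ be convex and differentiable on $K=[A,B]^d$, with $|\nabla f|\le G$ for some $G>0$. Then
\[
\E_K(f,f_n^{\max})\le9\sqrt d\,(B-A)\,G\,n^{-2/d},\qquad \E_K(f,f_n^\lambda)\le\E_K(f,f_n^{\max})+\frac{\log n}{\lambda}.
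\]
\end{theorem}

\begin{proof}
Use Proposition \ref{ball} at the center of $K$, with $R=\sqrt d(B-A)/2$, $M=2G$ and $t=n$. The second bound follows from $|f_n^\lambda-f_n^{\max}|\le\log(n)/\lambda$.
\end{proof}

The main theorem involves the functional of \cite{LPY} and Zador's constant, of which we use only the definition:
\[
\mathcal{J}_{p,d}:=\frac1{\sqrt2}\bigg(\int\det(\nabla^2f)^{\frac{p}{2(d+p)}}\,h^{\frac d{d+p}}\dd\lambda_d\bigg)^{\frac1p+\frac1d},\qquad
Q_{p,d}:=\inf_{m\ge1}m^{1/d}\,e_{p,m}\big(\mathcal{U}([0,1]^d)\big).
\]

\begin{theorem}[$\mathbb{L}^r(\mu)$-error on $\R^d$]\label{main}
Let $f:\R^d\to\R$ be convex and differentiable, with $L:=[\nabla f]_\alpha<\infty$ for some $\alpha\in[0,1]$. Let $\mu$ be a probability distribution on $\R^d$, let $r,\delta>0$, and put $p:=(1+\alpha)r$.
\begin{enumerate}[label=(\alph*)]
\item If $r\le\frac2{1+\alpha}$, then
\[
\E_{r,\mu}(f,f_n^{\max})\le L\,e_{2,n}(\mu)^{1+\alpha},\qquad
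\E_{r,\mu}(f,f_n^\lambda)\le L\,e_{2,n}(\mu)^{1+\alpha}+\frac{\log n}\lambda.
\]

\item If $\mu$ has a finite moment of order $p+\delta$, then for every $n\ge1$,
\begin{equation}\label{rate}
\E_{r,\mu}(f,f_n^{\max})\le\frac{36\cdot2^{1/r}}{(1-2^{-\delta/(2r)})^2}\;L\,\sigma_{p+\delta}(\mu)^{1+\alpha}\,n^{-2/d},
\end{equation}
and $\E_{r,\mu}(f,f_n^\lambda)=O\big(n^{-2/d}+\log(n)/\lambda\big)$. In particular, for every $r\le\frac2{1+\alpha}$,
\begin{equation}\label{rate2}
\E_{r,\mu}(f,f_n^{\max})\le\frac{72}{(1-2^{-\delta/4})^2}\;L\,\sigma_{2+\delta}(\mu)^{1+\alpha}\,n^{-2/d}.
\end{equation}

\item (Radial case) Let $r\le\frac2{1+\alpha}$ and $\mu=h\cdot\lambda_d$, with $\int h^{d/(d+2)}\dd\lambda_d<\infty$. Suppose that, outside a compact set, $h(x)$ is a non-increasing function of $N_0(x-a)$, for some norm $N_0$ and some $a\in\R^d$. Then
\[
\E_{r,\mu}(f,f_n^{\max})=O\big(n^{-(1+\alpha)/d}\big),\qquad\E_{r,\mu}(f,f_n^\lambda)=O\big(n^{-(1+\alpha)/d}+\log(n)/\lambda\big).
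\]

\item (Asymptotic constant) If $\mu=h\cdot\lambda_d$ has a finite moment of order $p+\delta$ and $f$ is $\mathcal{C}^2$, then
\[
\limsup_n\,n^{2/d}\,\E_{r,\mu}(f,f_n^{\max})\le\big(Q_{2r,d}\,\mathcal{J}_{2r,d}\big)^2.
\]
The same holds for $f_n^{\lambda}$ if $\lambda$ depends on $n$ and $n^{2/d}\log(n)/\lambda\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{compare}
Claim (a) of \cite[Theorem 1.3]{LPY} is (a) above. The bounds of its claim (b) follow from \eqref{rate2} and \eqref{lse}, since $n^{-2/d}\le n^{-(1+\alpha)/d}$.

Three clauses remain. The rates printed in each follow from \eqref{rate} and \eqref{lse} whenever $\mu$ has a moment of order greater than $p$. Each can be false when $\mu$ only has a moment of order $p$ (Appendix \ref{app}). They are corrected as follows.
\begin{itemize}
\item The quasi-radial clause becomes (c) above. We add the integrability and monotonicity conditions on $h$, and neither can be dropped.

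\item Claim (c) of \cite{LPY} rests on the mismatch theorem. For $r=s$ with $p=(1+\alpha)s\in(2,2+d)$, that theorem gives the rate $n^{-(1+\alpha)/d}$ under a moment of order $\frac{pd}{2+d-p}+\delta$. The printed fraction has $s$ in place of $p$. Since $\frac{pd}{2+d-p}>p$, the corrected claim is contained in \eqref{rate}.

\item Claim (d) of \cite{LPY} is printed as $\lim_nn^{1/d}\E_{r,\mu}\le\mathcal{J}_{r,d}$, for a bounded, uniformly continuous Hessian and a moment of order $r+\delta$. Under these same hypotheses, our (d), with $\alpha=1$ and $r/2$ in place of $r$, gives
\[
\limsup_n\,n^{1/d}\,\E_{r/2,\mu}(f,f_n^{\max})^{1/2}\le Q_{r,d}\,\mathcal{J}_{r,d}.
\]
This is the bound that Zador's theorem for Bregman divergences supplies, with the same constant \cite[Theorem 4.1]{BP}. Under a moment of order $2r+\delta$, the printed limit is $0$ by \eqref{rate}.
\end{itemize}
\end{remark}

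\begin{proof}[Proof of Theorem \ref{main}]
The errors are non-decreasing in $r$. In the claims made for $r\le\frac2{1+\alpha}$, we may therefore take $r=\frac2{1+\alpha}\in[1,2]$. All the claims on $f_n^\lambda$ then follow from those on $f_n^{\max}$ by \eqref{lse}.

\begin{enumerate}[label=(\alph*),wide]
\item As in \cite{LPY}, \eqref{mono} gives $D(x,\Gamma)\le L\min_{y\in\Gamma}|x-y|^{1+\alpha}$. Take the $\mathbb{L}^r(\mu)$-norm and the infimum over $\Gamma$.

\item Use Proposition \ref{union} with $w_k=\big((1-\rho)\rho^k\big)^d$, where $\rho=2^{-\delta/(2r)}$, so that $w_k^{-2/d}=(1-\rho)^{-2}2^{k\delta/r}$. The least $k\ge0$ with $x\in\mathcal{B}(a,2^k\sigma)$ satisfies $2^k\le\max(1,2|x-a|/\sigma)$. Hence, for all $x\in\R^d$ and $n\ge1$,
\begin{equation}\label{pointwise}
D(x,\Gamma_n)^r\le n^{-2r/d}\,W(x),\qquad
W(x):=\bigg(\frac{9L\sigma^{1+\alpha}}{(1-\rho)^2}\bigg)^{r}\bigg[1+\Big(\frac{2|x-a|}\sigma\Big)^{p+\delta}\bigg].
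\end{equation}
Take $\sigma=2\|X-a\|_{p+\delta}$. (If this is zero, $\mu$ is a Dirac mass and the error vanishes.) The bracket then has $\mu$-integral $2$. Integrating and taking the infimum over $a$ gives \eqref{rate}, and $r=\frac2{1+\alpha}$ gives \eqref{rate2}.

\item Rescale $N_0$ so that $|\cdot|\le N_0$. Let $S_0=\{N_0(x-a)\le1\}$ and $S_k=\{2^{k-1}<N_0(x-a)\le2^k\}$ for $k\ge1$. For large $k$, monotonicity gives
\[
\big(4^k\mu(S_k)\big)^{\frac d{d+2}}\le C\,2^{kd}\sup_{S_k}h^{\frac d{d+2}}\le C'\int_{S_{k-1}}h^{\frac d{d+2}}\dd\lambda_d,
\]
with $C,C'$ independent of $k$. So the numbers $b_k:=(4^k\mu(S_k))^{d/(d+2)}+2^{-k}$ have a finite sum $B$. Apply Proposition \ref{union}, with $\sigma=1$ and $w_k=b_k/B$, to the function $|x|^2$, for which $D(x,y)=|x-y|^2$. This yields
\[
e_{2,n}(\mu)^2\le18\sum_k4^k\mu(S_k)\,(nb_k/B)^{-2/d}\le18\,B^{1+2/d}\,n^{-2/d},
\]
and we conclude by (a).

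\item Put $q=2r/d$ and
\[
\psi(c,A):=\big(c\,(\det A)^{r/d}\big)^{\frac1{1+q}},\qquad I:=\int\psi(h,\nabla^2f)\dd\lambda_d,
\]
so that $\mathcal{J}_{2r,d}^{2r}=2^{-r}I^{1+q}$. We may assume $I<\infty$. Fix $\varepsilon>0$, a positive Borel function $\eta$ with $\int\eta\dd\lambda_d<\varepsilon$, and a set $\gamma\subset[0,1]^d$ of $m$ points. Let
\[
V:=m^q\int_{[0,1]^d}\min_{y\in\gamma}|u-y|^{2r}\dd u.
\]
Projecting onto the cube does not increase distances, so the infimum of $V$ over $m$ and $\gamma$ is $Q_{2r,d}^{2r}$.

\smallskip
\emph{Freezing the density and the Hessian.} List the pairs $(c_j,A_j)$ made of a positive rational and a positive definite rational matrix, and write $\psi_j=\psi(c_j,A_j)$. As $\psi$ is continuous, each $x$ admits an index $j$ with
\[
h(x)\le c_j,\qquad\nabla^2f(x)\prec A_j,\qquad\psi_j\le\psi\big(h(x),\nabla^2f(x)\big)+\eta(x).
\]
The first such index defines a Borel partition $(P_j)$ of $\R^d$. The measure $W\cdot\mu$, with $W$ from \eqref{pointwise}, is finite and hence inner regular. So there are finitely many compact sets $K_j\subset P_j$ with
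\[
\int_{\R^d\setminus\bigcup_jK_j}W\dd\mu\le\varepsilon^{1+q}.
\]
They are disjoint, so $\sum_j\psi_j\lambda_d(K_j)<I+\varepsilon$.

\smallskip
\emph{Tiling.} Let $t=n/(I+2\varepsilon)$. For each of these $j$, tile $\R^d$ by the sets $s_jA_j^{-1/2}(z+[0,1]^d)$, $z\in\mathbb{Z}^d$, where $s_j^d=m\sqrt{\det A_j}/(t\psi_j)$. Each tile has volume $m/(t\psi_j)$. Let $U_j$ be the union of the tiles that meet $K_j$, and place in each of them the $m$ points $s_jA_j^{-1/2}(z+\gamma)$. The tiles shrink as $n\to\infty$, the $K_j$ are compact and $\nabla^2f$ is continuous. So, for large $n$,
\[
\nabla^2f\prec A_j\ \text{ on }U_j,\qquad\sum_j\psi_j\lambda_d(U_j)\le I+\varepsilon.
\]
We have then placed at most $t(I+\varepsilon)$ points. Adding the set $\Gamma_{\lfloor\varepsilon t\rfloor}$ of \eqref{pointwise} gives a set $\Gamma$ of at most $n$ points.

For $x,y$ in one tile of $U_j$, Taylor's formula gives $D(x,y)\le\frac12|A_j^{1/2}(x-y)|^2$. The mean of $c_jD(\cdot,\Gamma)^r$ over that tile is thus at most
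\[
c_j\,2^{-r}s_j^{2r}m^{-q}V=2^{-r}V\,t^{-q}\,\psi_j.
\]
Using this and $h\le c_j$ on each $K_j$, and \eqref{pointwise} elsewhere, we get
\[
\int D(x,\Gamma)^r\,\mu(\mathrm{d}x)\le2^{-r}V\,t^{-q}(I+\varepsilon)+\lfloor\varepsilon t\rfloor^{-q}\varepsilon^{1+q}.
\]
Therefore
\[
\limsup_n\,n^q\,\E_{r,\mu}(f,f_n^{\max})^r\le(I+2\varepsilon)^q\big(2^{-r}V(I+\varepsilon)+\varepsilon\big).
\]
Let $\varepsilon\to0$ and take the infimum over $m$ and $\gamma$.\qedhere
\end{enumerate}
\end{proof}

\appendix

\section{A counterexample at the critical moment}\label{app}
This appendix justifies the corrections of Remark \ref{compare} and is not used in the proofs above. Take $d=\alpha=r=1$ and $f(x)=x^2$. Given widths $\tau_j\in[1,4^j]$, put
\[
I_j:=\bigcup_{i=1}^3\big[i4^j,\,i4^j+\tau_j\big),\qquad h(x):=c\sum_{j\ge1}\frac{\mathbf{1}_{I_j}(|x|)}{16^j\,j^{3/2}\,\tau_j},
\]
where $c>0$ makes $\mu=h\cdot\lambda_1$ a probability. The density $h$ is even and bounded. The second moment of $\mu$ is finite because $\sum_jj^{-3/2}<\infty$, and $\mathcal{J}_{1,1}$ is finite because $\sum_j4^{-j}\tau_j^{1/2}<\infty$.

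\begin{Proposition}
For every $n\ge1$, $\ \E_{1,\mu}(f,f_n^{\max})\ge c\,2^{-3/2}\,n^{-1/2}$.
\end{Proposition}

\begin{proof}
A maximum $g$ of $n$ affine functions has at most $n-1$ kinks. It is therefore affine on $[4^j,4^{j+1}]$ for at least $n$ indices $j\in\{1,\dots,2n\}$. For such $j$, the function $u=f-g$ satisfies
\[
u(x)-2u(x+4^j)+u(x+2\cdot4^j)=2\cdot16^j,\qquad x\in[4^j,4^j+\tau_j).
\]
Integrating gives $\int_{I_j}|u|\dd\lambda_1\ge16^j\tau_j$. Hence $\int_{I_j}|u|\dd\mu\ge c\,j^{-3/2}\ge c\,(2n)^{-3/2}$. Sum over these indices.
\end{proof}

The pair $(f,\mu)$ satisfies the printed hypotheses of the quasi-radial clause of \cite[Theorem 1.3]{LPY}. It also satisfies those of claim (c) there, with $\delta=1$ and any $s\in(1,3/2)$, and those of claim (d), with $r=\delta=1$. The first two assert an error $O(n^{-2})$ and the third an error $O(n^{-1})$, so all three fail. Reading claim (c) as a bound in $\mathbb{L}^s(\mu)$ does not help, since $\E_{s,\mu}\ge\E_{1,\mu}$.

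Finally, $\tau_j=4^j$ makes $h$ non-increasing in $|x|$ for $|x|\ge4$, while $\tau_j=1$ makes $\int h^{1/3}\dd\lambda_1$ finite. So neither of the two conditions added in Theorem \ref{main}(c) suffices without the other.

\end{document}
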